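# Stable Latent ODEs Attain the Entropy Exponent for Lipschitz, Time-Hölder Semiflows in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-order neural operators encode an initial condition, evolve the code by a latent ordinary differential equation (ODE), and decode the result. Without dynamics, metric entropy determines how well a stable encoder and decoder can perform. This work asks how much is lost when the code must also obey a stable autonomous ODE. We consider any semiflow on a compact, forward-invariant subset of a Hilbert space that is Lipschitz in the initial condition and Hölder in time. We construct models whose latent trajectories track the encoded solution, and whose encoder, decoder and latent flow are globally Lipschitz on a fixed time interval, in a suitable latent norm, with constants independent of the accuracy. Their errors attain every algebraic rate in the latent dimension below the exponent of the entropy numbers, and no higher exponent is possible. If the flow is also Lipschitz backward in time, only logarithmic factors are lost. The differential operator need not be Lipschitz or dissipative. The results concern existence and do not bound network size or solver cost. They are illustrated for Burgers', wave and Navier–Stokes equations.

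## 1. Introduction

Reduced-order modeling replaces a time-dependent partial differential equation (PDE) by a system with few unknowns. Linear methods are limited by the Kolmogorov widths of the solution set, which often decay slowly for transport and wave problems [11]. A common nonlinear alternative approximates the solution operator $S_t$ by $D\circ F_t\circ E$, where $E$ is an encoder, $F_t$ is the flow of a latent ODE $\dot z=v(z)$, and $D$ is a decoder [10]. The RONOM framework of Dummer, Ye and Brune [8] formulates this architecture on function spaces and bounds its discretization error.

Their work raises a basic question about the latent ODE. Their error bound contains the factor $\operatorname{Lip}(D)\,\mathrm e^{t\operatorname{Lip}(v)}$, and their a-posteriori estimate requires a Lipschitz differential operator. Their experiments suggest that the latent ODE can be a handicap compared with supplying time as an input, and that the wave equation may call for an irregular vector field. It is therefore unclear whether stable latent dynamics can match the compression of a static autoencoder.

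The static problem is understood. Cohen, DeVore, Petrova and Wojtaszczyk [6] showed that, in a Hilbert space, the best Lipschitz encoder–decoder pairs converge at the algebraic rate of the entropy numbers. Their proof combines the Johnson–Lindenstrauss lemma with Kirszbraun's extension theorem. The same argument gives a Lipschitz latent map for each single time. These maps do not form a flow, however, and iterating one of them may lose a constant factor at every step.

Results that include dynamics address other aspects of the problem. Farenga et al. [10] derive error and stability estimates for latent dynamics models under Lipschitz assumptions. Kvalheim and Sontag [12] construct latent dynamics for invariant manifolds and identify topological obstructions. Stable delay embeddings are known for smooth attractors under a rank condition [9], and random projections have been applied to contractive discrete-time systems [7]. Zhang and Jo [19] study how amplification by the latent flow affects rollout errors. To our knowledge, no previous result gives uniformly stable latent flows of nearly minimal dimension for general evolution equations.

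This work provides such a result. Its contributions are the following.

- **Modeling:** we introduce an explicit latent oscillator whose frequency is selected by its state. It reproduces arbitrarily fast rotations, while its flow has a bounded global Lipschitz constant.
- **Analysis:** for Lipschitz, time-Hölder semiflows on compact forward-invariant subsets of a Hilbert space, the optimal convergence exponent of stable latent ODE models equals that of the entropy numbers (Theorem 3.2 and Corollary 3.3). For flows that are also Lipschitz backward in time, the dimension is optimal up to logarithms (Theorem 3.1). As in [6], the latent norm may be chosen freely.
- **Examples:** for each of the three equations studied in [8], we give a solution class on which stable latent ODEs converge at a higher order than the Kolmogorov widths. For the wave example, $\operatorname{Lip}(v)$ must grow polynomially with the accuracy, so the stability obtained here cannot come from the factor $\mathrm e^{t\operatorname{Lip}(v)}$.

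## 2. The latent oscillator model

This section states the approximation problem and constructs the three components of the model. They are assembled in Section 3.

### 2.1. Problem statement

Let $\mathcal U$ be a real Hilbert space and let $K\subset\mathcal U$ be compact, scaled so that $\operatorname{diam}K\le1$. Let $S_t\colon K\to K$, $t\ge0$, be a continuous semiflow. Throughout, we assume that for some $M\ge1$,

$$\|S_tu-S_tw\|\le M\|u-w\|,\qquad u,w\in K,\quad 0\le t\le1. \tag{2.1}$$

We call the semiflow *reversible* if each $S_t$ is a bijection of $K$ and the inverses $S_{-t}$ also satisfy (2.1).

**Definition 2.1.** A *$\gamma$-stable model of dimension $n$ and error $\varepsilon$* consists of an $n$-dimensional normed space $Z$, maps $E\colon\mathcal U\to Z$ and $D\colon Z\to\mathcal U$, and a locally Lipschitz field $v\colon Z\to Z$ with forward complete flow $F_t$, such that:

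1. $E$, $D$ and $F_t$, $0\le t\le1$, are $\gamma$-Lipschitz on their entire domains;
2. for all $u\in K$ and $0\le t\le1$,

$$\|DF_tEu-S_tu\|\le\varepsilon,\qquad \|F_tEu-ES_tu\|\le\varepsilon. \tag{2.2}$$

The second inequality in (2.2) says that the latent state encodes the *current* solution. Without it, one could store the initial code next to a clock and leave the entire evolution to the decoder.

Let $H(\varepsilon)$ be the logarithm of the largest cardinality of a subset of $K$ with pairwise distances greater than $\varepsilon$. Fix $0<\tau\le\varepsilon\le\frac12$ such that

$$\|S_tu-u\|\le\varepsilon,\qquad u\in K,\quad 0\le t\le\tau. \tag{2.3}$$

Such a $\tau$ exists by compactness. We write

$$\mathcal L=\log(1/\tau),\qquad H_\Sigma(\varepsilon)=\sum_{k\ge0}H(2^k\varepsilon).$$

Unless stated otherwise, constants $C$ depend only on $M$. We repeatedly use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. For a normed space $Y$, the power $Y^m$ carries the norm $(m^{-1}\sum_i\|y_i\|^2)^{1/2}$, and maps on $Y$ act on it entrywise.

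### 2.2. Overview of the construction

A short piece of a trajectory is summarized by randomly selected temporal frequencies and their phases. The number of samples is governed by the entropy, and the sampled frequencies depend on the state. Under a short time shift, this summary approximately rotates at known speeds.

Each sample drives an oscillator that performs the fast rotation by itself. The coupling between oscillators then has to supply only the slow part of the dynamics. One bank of oscillators is used for each dyadic scale of accuracy, and the decoder combines the scales. Latent oscillators with state-dependent frequencies appear as a modeling device in Lusch, Kutz and Brunton [13].

### 2.3. Encoder features

Given an integer $J\ge1$, choose unit vectors $p_j\in\mathbb R^{d_0}$, $|j|\le J$, with pairwise distances at least $1$. A volume argument allows $d_0\le C\log(2J)$. Given a window length $\ell\in(0,1]$, put $\omega_j=2\pi j/\ell$.

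Let $V=\mathbb R^{d_0}\times\mathbb C$, with Euclidean norm $|\cdot|$. A *tone* is a point $(p_j,\zeta)$ with $|\zeta|=1$. Tones rotate by

$$R_t(p_j,\zeta)=(p_j,\mathrm e^{\mathrm i\omega_jt}\zeta).$$

The following lemma combines random Fourier features [16] with sampling by an exponential race [3].

**Lemma 2.2.** *For every $\eta\in(0,1)$ there is $b=b(\eta,M)\in(0,\frac12]$ with the following property. Let $\delta\ge\varepsilon$, $r=\delta/b$, $\ell\in(0,1]$ and $J=\lceil1/(b\tau)\rceil$. Then there are $m\le C(H(\delta)+\mathcal L)$, a map $X$ from $K$ to $m$-tuples of tones, and a $(C/r)$-Lipschitz map $c\colon\mathcal U\to V^m$ whose entries satisfy $|p|,|\zeta|\le1$, such that for $u,w\in K$ and $t\in\mathbb R$:*

- *(a) $|c(u)-X(u)|\le\eta$;*
- *(b) $|R_tX(u)-R_tX(w)|\ge\frac13$ if $\|S_\ell u-S_\ell w\|\ge r$;*
- *(c) $|R_tX(S_su)-R_{t+s}X(u)|\le\eta$ if $0\le s\le b\ell$.*

*Here $C$ depends on $\eta$ and $M$.*

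*Proof.* Within the proof, $C$ is independent of $b$.

**Sampling.** On $\mathbb Z\times S^1$, let $\mathsf d((j,\zeta),(j',\zeta'))$ equal $|\zeta-\zeta'|$ if $j=j'$, and $\sqrt2$ otherwise. This metric is invariant under $R_t$. On tones, $\mathsf d/\sqrt2\le|\cdot-\cdot|\le2\mathsf d$.

Take independent standard exponential variables $\chi_j$, $j\in\mathbb Z$. For a unit vector $x\in\ell_2(\mathbb Z)$, let $j$ minimize $\chi_j/|x_j|^2$, and set $\Theta(x)=(j,\zeta_j)$ with $\zeta_j=x_j/|x_j|$. Index $j$ is selected with probability $\mu_j=|x_j|^2$. We claim that for unit vectors $x,x'$,

$$\tfrac12\|x-x'\|^2\le\mathbb E\,\mathsf d(\Theta x,\Theta x')^2\le6\|x-x'\|. \tag{2.4}$$

If $\mu_j\mu_j'>0$, both vectors select $j$ with probability $q_j=(\sum_k\max(\mu_k/\mu_j,\mu_k'/\mu_j'))^{-1}$. Otherwise $q_j=0$. Hence

$$\frac{\min(\mu_j,\mu_j')}{\sum_k\max(\mu_k,\mu_k')}\le q_j\le|x_j||x_j'|.$$

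The selected indices therefore differ with probability at most $\sum_j|\mu_j-\mu_j'|\le2\|x-x'\|$. Also $q_j|\zeta_j-\zeta_j'|^2\le|x_j-x_j'|^2$. Since $\|x-x'\|\le2$, the upper bound follows. The expectation in (2.4) equals

$$\sum_j\big(|x_j|^2+|x_j'|^2-2q_j\operatorname{Re}\zeta_j\overline{\zeta_j'}\big).$$

For either sign of the real part, the $j$th term is at least $\frac12|x_j-x_j'|^2$. This proves (2.4).

**Signals.** Let $\mathcal A\subset K$ be a maximal set with pairwise distances greater than $\delta$. For $u\in K$, let $\bar u$ be a nearest point of $\mathcal A$. Let $\xi$ be a standard Gaussian vector in $\operatorname{span}\mathcal A$, independent of the $\chi_j$, and let $P_0$ be the orthogonal projection onto this span. Define

$$y_u(t)=\sqrt2\sin(\pi t)\exp\big(2\mathrm iM\langle\xi,S_{\ell t}u\rangle/r\big),\qquad0\le t\le1,$$

and extend it periodically. Its Fourier coefficients $\hat y_u$ form a unit vector. Moreover,

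$$\mathbb E\|y_u-y_w\|_2^2=\int_0^1 4\sin^2(\pi t)\Big(1-\mathrm e^{-2M^2\|P_0(S_{\ell t}u-S_{\ell t}w)\|^2/r^2}\Big)dt\le\frac{4M^4\|u-w\|^2}{r^2}. \tag{2.5}$$

The sine window is Lipschitz and vanishes at both endpoints, so

$$\|y_{S_su}-y_u(\cdot+s/\ell)\|_2\le9s/\ell,\qquad0\le s\le\ell. \tag{2.6}$$

Parseval's identity, (2.3), (2.5) and (2.6) give

$$\mathbb E\sum_{|j|>J}|\hat y_u(j)|^2\le J\int_0^{1/J}\mathbb E\|y_u(\cdot+\sigma)-y_u\|_2^2\,d\sigma\le Cb^2.$$

For $u\in\mathcal A$, take the tone corresponding to $\Theta(\hat y_u)$, replaced by $(p_0,1)$ if $|j|>J$. The replacement has probability at most $Cb^2$. Let $X(u)$ consist of $m$ independent repetitions, each using the same randomness for all $u$. We average $\mathsf d^2$ over the entries.

**Concentration.** The function $s\mapsto\mathsf d(X(w),R_sX(u))^2$ is $(4\pi J/\ell)$-Lipschitz and is an average of independent variables in $[0,4]$. Apply Hoeffding's inequality to all pairs in $\mathcal A$ and to a grid in $[0,\ell]$ of spacing $b\ell/J$. For $m=\lceil Cb^{-2}\log(2|\mathcal A|J/b)\rceil$, we obtain from (2.4) a realization such that

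$$\tfrac12I-Cb\le\mathsf d(X(w),R_sX(u))^2\le6\sqrt I+Cb,\qquad I=\mathbb E\|y_w-y_u(\cdot+s/\ell)\|_2^2, \tag{2.7}$$

for all $u,w\in\mathcal A$ and $s\in[0,\ell]$. Extend $X$ to $K$ by $X(u)=X(\bar u)$.

For distinct net points, (2.5) and (2.7) give

$$|X(u)-X(w)|\le C(\|u-w\|/r)^{1/2}\le C\sqrt b\,\|u-w\|/\delta.$$

Let $c$ be a Kirszbraun extension of $X|_{\mathcal A}$, followed by entrywise projection onto $\{|p|,|\zeta|\le1\}$. Then $|c(u)-X(u)|\le C\sqrt b$, which gives (a) for small $b$.

For (c), apply (2.7) to the net points of $u$ and $S_su$. By (2.5) and (2.6), $\sqrt I\le Cb$, so the distance in (c) is at most $C\sqrt b$.

For (b), take $b\le1/(8M^2)$. For $t\le\ell$, (2.1) gives

$$\|P_0(S_t\bar u-S_t\bar w)\|\ge r/M-2M\delta-2\delta\ge r/(2M).$$

Thus $I\ge2-2\mathrm e^{-1/2}>\frac34$ at $s=0$. For small $b$, (2.7) yields $\mathsf d(X(u),X(w))\ge\frac12$, and (b) follows. ∎

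### 2.4. Latent oscillator

The oscillator must rotate the tone $(p_j,\zeta)$ at speed $\omega_j$. Between two labels $p_j$, the frequency has a large gradient, which would amplify perturbations. We suppress the amplitude in that region. To do so without expanding distances, the amplitude is stored as a trigonometric polynomial and clipped pointwise. Differences between two solutions are denoted by $\Delta$.

**Lemma 2.3.** *Let $\Omega=2\pi J/\ell$, $U\ge1$ and $0<\vartheta\le U$. There is a normed space $W\supset V$ with*

$$\dim W\le C(U/\vartheta)\log(4\Omega U/\vartheta),\qquad \|x\|\le128|x|\quad(x\in V),$$

*a linear projection $\Pi\colon W\to V$ with $|\Pi z|\le3\|z\|$, and a closed set $\mathcal C\subset\{\|z\|\le384\}$ containing $0$ and all tones, with the following property. For every $\beta>0$ and all sufficiently small $t_0>0$, there is a locally Lipschitz field $A\colon W\to W$ such that:*

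- *(i) For each tone $x$, the curve $z(t)=R_tx$ satisfies $\|\dot z-A(z)\|\le\vartheta$.*
- *(ii) For $\nu\ge0$, two $\mathcal C$-valued solutions of $\dot z=A(z)-\nu z+f$, with possibly different forcings, satisfy*

$$\|\Delta z(t)\|\le\mathrm e^{(1-\nu)t}\|\Delta z(0)\|+\int_0^t\mathrm e^{(1-\nu)(t-s)}\|\Delta f(s)\|\,ds. \tag{2.8}$$

- *(iii) For measurable $f$ with $\|f\|\le U$, every solution of $\dot z=A(z)+f$ exists for all $t\ge0$ and lies in $\mathcal C$ for $t\ge t_0$. The set $\mathcal C$ is forward invariant.*
- *(iv) Any two solutions as in (iii) satisfy, for $t\le t_0$,*

$$\|\Delta z(t)\|\le40\|\Delta z(0)\|+\frac\beta{t_0}\int_0^{t_0}\|\Delta f(s)\|\,ds.$$

*The constant $C$ is absolute.*

*Proof.* Set $L=2\log(4\Omega U/\vartheta)$ and $N=\lceil3UL/\vartheta\rceil$. Then $L\ge1$ and $\mathrm e^L\ge\Omega N$. Let $W$ consist of pairs $(p,g)$, where $p\in\mathbb R^{d_0}$ and $g$ is a real trigonometric polynomial of degree at most $N$. Put

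$$\|(p,g)\|=\max(128|p|,\|g\|_\infty).$$

Identify $\zeta\in\mathbb C$ with $g(\theta)=\operatorname{Re}(\zeta\mathrm e^{\mathrm i\theta})$, and set $\Pi(p,g)=(p,2\hat g(1))$.

Let $\rho$ be the normalized $L_Q$ norm on the circle, with $Q$ even and so large that $\rho(g)\le\|g\|_\infty\le2\rho(g)$ for these polynomials. This norm is translation invariant and smooth away from zero. With $\sigma(p)=\min_j|p-p_j|$, define

$$h(p)=(1-8\sigma(p))_+,\qquad \kappa(p)=\exp\big(L\min\{1,16(\sigma(p)-\tfrac14)_+\}\big)-1,$$

$$\omega(p)=\sum_j\omega_j\min\{1,(4-8|p-p_j|)_+\},\qquad \mathcal C=\{|p|\le3,\ \rho(g)\le h(p)+1/L\}.$$

The functions $h$, $\log(1+\kappa)$ and $\omega$ have Lipschitz constants $8$, $16L$ and $8\Omega$, respectively.

Let $\operatorname{cl}_h$ denote pointwise clipping to $[-h,h]$. Let $\mathsf F_N$ be the Fejér mean, which is nonexpansive in the supremum norm and multiplies the first harmonic by $N/(N+1)$. Write $\tilde g=g/\max(1,\|g\|_\infty/4)$. We take $A=A_0-\Lambda A_1$, where

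$$A_0(p,g)=\Big(0,\ \omega(p)\partial_\theta\tilde g-\kappa(p)\tilde g+3UL\big(\mathsf F_N\operatorname{cl}_{h(p)}\tilde g-\tilde g\big)\Big),$$

$$A_1(p,g)=\Big((|p|-2)_+^2\frac p{|p|},\ \big(\rho(g)-h(p)-1/L\big)_+^2\frac g{\rho(g)}\Big).$$

The constant $\Lambda$ is chosen in Appendix A, where (iii) and (iv) are proved. Along a rotating tone, the defect is $3UL/(N+1)\le\vartheta$. This gives (i).

For (ii), it suffices to prove that, almost everywhere,

$$\frac d{dt}\|\Delta z\|\le(1-\nu)\|\Delta z\|+\|\Delta f\|.$$

If the label attains the maximum in the norm, this holds because the first component of $A_1$ is the gradient of a convex function.

Suppose instead that $G:=\|\Delta g\|_\infty\ge128|\Delta p|$. On $\mathcal C$ we have $\tilde g=g$, and the second component of $A_1$ vanishes. Also $G\le8$, so $|\Delta p|\le\frac1{16}$. Order the states $(p,g)$ and $(p',g')$ so that $\sigma(p)\ge\sigma(p')$.

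Evaluate the difference equation at a point where $|\Delta g|$ is maximal, and multiply by the sign of $\Delta g$. There $\partial_\theta\Delta g=0$. The clipping term contributes at most $3UL(\max(G,8|\Delta p|)-G)=0$. By Bernstein's inequality, the remaining contribution of $A_0$ is at most

$$-\kappa(p)G+(|\Delta\kappa|+N|\Delta\omega|)\|g'\|_\infty. \tag{2.9}$$

If $\sigma(p)\le\frac14$, then $\Delta\kappa=\Delta\omega=0$. Otherwise $h(p')=0$, so $\|g'\|_\infty\le2/L$ and

$$|\Delta\kappa|\,\|g'\|_\infty\le32(1+\kappa(p))|\Delta p|\le\tfrac14(1+\kappa(p))G.$$

Furthermore, $\Delta\omega\ne0$ forces $\sigma(p)>\frac5{16}$, where $1+\kappa(p)=\mathrm e^L\ge\Omega N$. Hence $N|\Delta\omega|\,\|g'\|_\infty\le\frac18(1+\kappa(p))G$. In all cases (2.9) is at most $G$, which proves (ii). ∎

### 2.5. Decoder

Each bank of oscillators separates states at only one scale. The next lemma combines the banks by a Whitney-type interpolation, with a constant independent of their number.

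**Lemma 2.4.** *Let $r_k=2^kr_0$ for $0\le k\le k_*$, with $r_{k_*}\ge1$. Let $Y$ be a product of finite-dimensional Euclidean spaces $Y_k$, with the maximum norm. Suppose that $\Phi\colon K\to K$ and a bounded map $Q=(Q_k)\colon K\to Y$ satisfy*

$$|Q_ku-Q_kw|\le r_k/8\quad\Longrightarrow\quad\|\Phi u-\Phi w\|\le r_k.$$

*Then there is a map $D\colon Y\to\mathcal U$, with an absolute Lipschitz constant, such that $\|DQu-\Phi u\|\le11r_0$ on $K$.*

*Proof.* On a finite-dimensional Euclidean space, consider the $1$-Lipschitz map $\varphi(x)=\mathrm e^{\mathrm i\langle\xi,x\rangle}$ into $L_2$ of the standard Gaussian measure. For $\|\psi-\varphi(x_0)\|\le\frac1{20}$, write

$$\operatorname{Re}\langle\psi,\varphi(x)\rangle=\mathrm e^{-|x-x_0|^2/2}+\operatorname{Re}\langle\psi-\varphi(x_0),\varphi(x)\rangle.$$

This function attains its maximum only in $|x-x_0|<\frac12$, because $\mathrm e^{-1/8}+\frac1{20}<\frac{19}{20}$. On that ball its Hessian is at most $-\frac34\mathrm e^{-1/8}+\frac{\sqrt3}{20}<-\frac12$. It therefore has a unique maximizer $\Psi(\psi)$. Its gradient is $1$-Lipschitz in $\psi$, so $\Psi$ is $2$-Lipschitz on each ball of radius $\frac1{20}$ around a point $\varphi(x_0)$. Also $\Psi\varphi(x)=x$.

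Fix $k<k_*$ and put $s_k=r_k/1600$. Choose a maximal set of points $a\in K$ whose images $Q_ka$ are more than $s_k$ apart. Use $\varphi$ on the span of the finitely many points $\Phi a$. The map

$$Q_ka\mapsto\varphi\big(\Phi a/(100r_k)\big)$$

is $(16/r_k)$-Lipschitz. Indeed, two values differ by at most $\frac1{100}$ if their arguments are within $r_k/8$, and by at most $2$ otherwise. Extend this map to $G_k$ by Kirszbraun's theorem.

If $|y_k-Q_ku|<4s_k$, choose $a$ with $|Q_ka-Q_ku|\le s_k$. Then $G_k(y_k)$ is within $\frac1{20}$ of $G_k(Q_ka)$. Thus $D_k(y)=100r_k\Psi(G_k(y_k))$ is defined and locally $3200$-Lipschitz at such points, and

$$\|D_k(y)-\Phi u\|\le11r_k. \tag{2.10}$$

Let $D_{k_*}$ be a constant in $K$. It satisfies (2.10) everywhere.

Write $t=\operatorname{dist}(y,Q(K))$. Set $D=D_0$ for $t\le s_0$, $D=D_{k_*}$ for $t\ge s_{k_*}$, and

$$D=(2-t/s_k)D_k+(t/s_k-1)D_{k+1}\qquad\text{for }s_k\le t\le s_{k+1}.$$

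In the last region, a single $u$ serves in (2.10) for both $k$ and $k+1$, so $\|D_k-D_{k+1}\|\le33r_k$. Consequently $D$ is locally Lipschitz with an absolute constant. Since $Y$ is convex, the same constant holds globally. ∎

## 3. Error estimates

Fix $\eta=10^{-5}$ and take $b$ from Lemma 2.2. Put $r_k=2^k\varepsilon/b$, and let $k_*\ge0$ be the first index with $r_{k_*}\ge1$. Then $r_{k_*}\le C$. For a given window length $\ell$, Lemma 2.2 with $\delta=2^k\varepsilon$ provides $X_k$, $c_k$ and $m_k$ with

$$\sum_{k\le k_*}m_k\le C\big(H_\Sigma(\varepsilon)+\mathcal L^2\big). \tag{3.1}$$

Our latent spaces are products of blocks $z_k\in W^{m_k}$, normed by the maximum of $r_k\|z_k\|$ over all blocks. A state is *regular* if each entry lies in the corresponding set $\mathcal C$. By Minkowski's inequality, the estimates of Lemma 2.3 also hold for blocks. We write $[z]$ for the entrywise radial retraction onto the ball of radius $384$. It is $2$-Lipschitz and fixes regular states.

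Both main proofs use the following two observations.

**Decoding.** Suppose that, for some fixed $s\ge0$ and $t\in\mathbb R$, maps $y_k\colon K\to W^{m_k}$ satisfy

$$\|y_k(u)-R_tX_k(S_su)\|\le\tfrac1{40}\qquad\text{for all }u\text{ and }k. \tag{3.2}$$

Since $\frac13-\frac6{40}>\frac18$, Lemma 2.2(b) shows that Lemma 2.4 applies to $Q_k=r_k\Pi y_k$ and $\Phi=S_{s+\ell}$. Hence a $C$-Lipschitz decoder recovers $S_{s+\ell}u$ from $(y_k(u))_k$ with error $C\varepsilon$.

**Reduction to regular states.** Suppose that every entry obeys $\dot z=A(z)+f$ with $\|f\|\le U$, and that the collection of forcings is an $L_f$-Lipschitz function of the latent state. Choose $\beta=1/(2L_f)$ and a common $t_0$ in Lemma 2.3. Part (iv) gives

$$\sup_{t\le t_0}\|\Delta z(t)\|\le40\|\Delta z(0)\|+\tfrac12\sup_{t\le t_0}\|\Delta z(t)\|.$$

All states are regular from time $t_0$ onward. Up to a factor $80$, it therefore suffices to prove the Lipschitz bound for $F_t$ on regular states. The bounds on $L_f$ below do not depend on $t_0$ or $\Lambda$, so this choice is not circular.

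### 3.1. Reversible flows

Here the encoder is the state of a contracting filter driven by the past of the trajectory. This is the principle behind Kazantzis–Kravaris/Luenberger observers [1] and their versions with nonlinear filters [2].

**Theorem 3.1.** *Assume (2.1) and (2.3), and let the semiflow be reversible. There is a $C$-stable model with error $C\varepsilon$ and dimension*

$$n\le C\mathcal L\big(H_\Sigma(\varepsilon)+\mathcal L^2\big),$$

*where $C$ depends only on $M$.*

*Proof.* Take $\ell=1$, $\vartheta=1$ and $U=768\nu$, where $\nu\ge2+\log M$ will depend only on $M$. Use one block for each $k$. Since $\dim W\le C\mathcal L$, the dimension bound follows from (3.1). For an input $x(t)\in\mathcal U$, consider

$$\dot z_k=A(z_k)+\nu\big(c_k(x(t))-[z_k]\big). \tag{3.3}$$

**Encoder.** For $u\in K$, use the input $x(t)=S_tu$, start from zero at time $-t_1$, and let $t_1\to\infty$. By (2.8), the solutions converge to the unique regular solution on $\mathbb R$. Let $E(u)$ be its value at time zero. By uniqueness, its value at time $t$ is $E(S_tu)$. Moreover,

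$$r_k\|E_ku-E_kw\|\le C\nu\int_0^\infty\mathrm e^{(1-\nu)t}M^{t+1}\,dt\;\|u-w\|\le C\|u-w\|.$$

**Decoder.** Compare this solution with $R_tX_k(u)$. By Lemma 2.3(i) and (2.8),

$$\|E_ku-X_k(u)\|\le\int_0^\infty\mathrm e^{(1-\nu)t}\big(\nu\|c_k(S_{-t}u)-R_{-t}X_k(u)\|+1\big)\,dt.$$

The norm in the integrand is always at most $256$. For $t\le b$, it is at most $256\eta$ by Lemma 2.2(a) and (c). The integral is therefore at most

$$512\eta+512\,\mathrm e^{-(\nu-1)b}+\frac1{\nu-1},$$

which is below $\frac1{40}$ for large $\nu$. Thus (3.2) holds, and $S_1u$ can be decoded. Composing with a Kirszbraun extension of $S_{-1}$ gives a $C$-Lipschitz map $D$ with $\|DEu-u\|\le C\varepsilon$.

**Flow.** Define the autonomous field $v$ by inserting $x=D(z)$ in (3.3). For regular solutions, (2.8) gives

$$\|\Delta z(t)\|\le\|\Delta z(0)\|+C\int_0^t\|\Delta z(s)\|\,ds.$$

Grönwall's inequality and the reduction to regular states show that $F_t$ is globally $C$-Lipschitz for $t\le1$.

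The curve $E(S_tu)$ solves (3.3) with an input within $C\varepsilon$ of $DE(S_tu)$. The same estimate therefore gives $\|F_tEu-ES_tu\|\le C\varepsilon$. Applying $D$ gives the other inequality in (2.2).

**Extension to $\mathcal U$.** In the definition of $E$, replace $S_t$ by a Kirszbraun extension of $S_{\tau\lfloor t/\tau\rfloor}$. The resulting encoder is $C$-Lipschitz on $\mathcal U$ by the estimate above. By (2.3) and (2.8), it differs from the previous encoder by at most $C\varepsilon$ on $K$. Both error bounds persist. ∎

**Remark.** After rescaling time, the theorem applies on $[0,T]$, with $M$ the two-sided Lipschitz bound on that interval and $\mathcal L=\log(T/\tau)$. For isometric flows, the stability constant is then absolute, and a horizon $T\ge1$ costs only powers of $\log T$ in dimension.

**Remark.** The latent norm in Theorem 3.1 is within a factor $C\mathcal L$ of a Euclidean norm, because both $N$ and $k_*+1$ are $O(\mathcal L)$. With a Euclidean latent space, the same model is therefore $C\mathcal L$-stable.

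### 3.2. General semiflows

Without reversibility, the state does not determine its past, and a window of its future does not determine the present. We therefore let the model run ahead of the solution and pass its predictions through delay lines. Each line is a chain of oscillators, modeled on the linear chain trick for gamma-distributed delays [14].

**Theorem 3.2.** *Assume (2.1) and (2.3), and let $P\ge1$ be an integer. There is a $C$-stable model with error $C\varepsilon$ and dimension*

$$n\le C\tau^{-4/P}\mathcal L^3\big(H_\Sigma(\varepsilon)+\mathcal L^2\big),$$

*where $C$ depends only on $M$ and $P$.*

*Proof.* Put $B=\max(2,\tau^{-1/P})$.

**One delay line.** Fix $\lambda\in(0,1]$. We construct a system that converts the input $S_{t+\lambda}u$ into an approximation of $S_{t+\lambda/B}u$. Set

$$\ell=\frac\lambda{2B},\qquad q=\lceil C_1B^2\mathcal L\rceil,\qquad\nu=\frac q{\lambda-\ell},\qquad U=768\nu,\qquad\vartheta=\frac\eta\lambda.$$

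For each $k$, take $q$ blocks satisfying

$$\dot z_{k,i}=A(z_{k,i})+\nu\big([z_{k,i-1}]-[z_{k,i}]\big),\quad1\le i\le q,\qquad z_{k,0}=c_k(x(t)). \tag{3.4}$$

Let $T_i$ be a sum of $i$ independent exponential variables of rate $\nu$. The Chernoff bound gives

$$\varpi:=\mathbb P\big(|T_q-(\lambda-\ell)|>b\ell\big)\le2\exp\big(-qb^2/(32B^2)\big).$$

By choosing $C_1$ large, we ensure that $\varpi\le\min(\varepsilon,\eta)$ and that $\varpi$ is below a further constant, depending only on $M$, specified below.

Consider two regular solutions of the chain at scale $k$, allowing one of them a defect of size at most $\vartheta'$ in each block. Write $e_i=\|\Delta z_{k,i}\|$. Induction on $i$ in (2.8) yields

$$e_i(t)\le\mathrm e^t\Big(\mathbb P(T_i>t)\max_{j\ge1}e_j(0)+\mathbb E\big[e_0(t-T_i)\mathbf 1_{T_i\le t}\big]+t\vartheta'\Big). \tag{3.5}$$

The last term is preserved in the induction because $\int_0^t\mathrm e^{-\nu(t-s)}(\nu s+1)\,ds=t$. In particular, the amplification in (3.5) is independent of $q$ and $\nu$.

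Let $z_u(t)$ solve (3.4) from zero with input $S_tu$, and define $E^\lambda(u)=z_u(\lambda)$. By (2.1) and (3.5), $E^\lambda$ is $C$-Lipschitz. The states $z_u(\lambda+t)$ and $E^\lambda(S_tu)$ result from the same input over a time interval of length $\lambda$, starting from two regular states. Since $\mathbb P(T_i>\lambda)\le\varpi$,

$$\|z_u(\lambda+t)-E^\lambda(S_tu)\|\le C\varepsilon,\qquad t\ge0. \tag{3.6}$$

Next compare $z_u$ with the curve whose blocks at scale $k$, including the input block, all equal $R_{t-\ell}X_k(S_\ell u)$. Its defect is at most $\vartheta$. By Lemma 2.2, $e_0(s)\le256\eta$ for $|s-\ell|\le b\ell$, and $e_0\le256$ always. Evaluating (3.5) at $i=q$ and $t=\lambda$ gives

$$\|E^\lambda_{k,q}(u)-R_{\lambda-\ell}X_k(S_\ell u)\|\le\mathrm e\,(384\varpi+257\eta)\le\tfrac1{40}.$$

Thus (3.2) holds with $s=\ell$. There is a $C$-Lipschitz decoder $D^\lambda$, depending only on the last blocks $z_{k,q}$, such that

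$$\|D^\lambda E^\lambda u-S_{\lambda/B}u\|\le C\varepsilon. \tag{3.7}$$

All constants so far depend only on $M$.

**Connecting the lines.** Put $\lambda_j=B^{-j}$. For $0\le j<P$, take one line with parameter $\lambda_j$, state $z^j$ and input $x_j$. Let $\tilde S$ be a Kirszbraun extension of $S_{1-\lambda_1}$. Close the system by setting

$$x_0=\tilde S\big(D^{\lambda_0}z^0\big),\qquad x_j=D^{\lambda_{j-1}}z^{j-1}\quad(j\ge1). \tag{3.8}$$

This defines an autonomous field $v$. Set $E=(E^{\lambda_j})_{j<P}$ and $Dz=D^{\lambda_{P-1}}z^{P-1}$. Since $\lambda_P\le\tau$, (2.3) and (3.7) give $\|DEu-u\|\le C\varepsilon$.

**Stability.** Consider two regular solutions on $[0,\frac12]$, allowing the inputs of one to deviate from (3.8) by at most $\varepsilon'$. For the first line, $\mathbb P(T_q\le\frac12)\le\varpi$. Its decoder reads only the last blocks, so (3.5) gives

$$\sup_t\|\Delta x_0\|\le C_2\big(\|\Delta z(0)\|+\varpi\sup_t\|\Delta x_0\|\big)+\varepsilon'.$$

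The constant $C_2$ does not depend on $C_1$. We may therefore require $C_2\varpi\le\frac12$ and absorb the feedback term. For every line, (3.5) and (3.8) also give

$$\sup_t\|\Delta z^j\|\le\mathrm e\|\Delta z(0)\|+C\sup_t\|\Delta x_j\|,\qquad\sup_t\|\Delta x_{j+1}\|\le C\sup_t\|\Delta z^j\|+\varepsilon',$$

the second for $j<P-1$. Induction on $j$ yields

$$\sup_{t\le1/2}\|\Delta z(t)\|\le C^P\big(\|\Delta z(0)\|+\varepsilon'\big). \tag{3.9}$$

Applying (3.9) twice covers $[0,1]$. With $\varepsilon'=0$, the reduction to regular states gives the global Lipschitz bound for $F_t$.

**Accuracy.** Consider the curve with components $z_u^j(\lambda_j+t)$. It starts at $Eu$ and has inputs $S_{\lambda_j+t}u$. By (3.6) and (3.7), these inputs satisfy (3.8) up to $C\varepsilon$. Hence (3.9) and (3.6) give $\|F_tEu-ES_tu\|\le C\varepsilon$ for $t\le1$, with $C$ now depending also on $P$. Applying $D$ gives the other error bound. The encoder is extended to $\mathcal U$ as in Theorem 3.1, using (3.5) in place of (2.8).

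**Dimension.** For each line, $U/\vartheta\le Cq$, and so $\dim W\le Cq\mathcal L$. Its dimension is thus at most $Cq^2\mathcal L\sum_km_k$. The result follows from (3.1) and $B^4\le16\tau^{-4/P}$. ∎

### 3.3. The optimal exponent

Let $\delta_{n,\gamma}$ be the infimum of the errors of $\gamma$-stable models of dimension at most $n$. Let $\varepsilon_n(K)$ be the $n$th entropy number, that is, the infimum of the radii for which $2^n$ balls cover $K$.

**Corollary 3.3.** *Assume (2.1), and suppose that $\|S_tu-u\|\le C_Ht^\alpha$ on $K$ for some $\alpha>0$ and all $t\le1$. Then*

$$\sup\{s\ge0:\ \delta_{n,\gamma}=O(n^{-s})\text{ for some }\gamma\}=\sup\{s\ge0:\ \varepsilon_n(K)=O(n^{-s})\}.$$

*If the semiflow is reversible, there is $\gamma=\gamma(M)$ with the following properties.*

- *If $\varepsilon_n(K)=O(n^{-s})$ with $s>0$, then $\delta_{n,\gamma}=O((\log n/n)^s)$.*
- *If $K$ has finite upper box dimension, then $\delta_{n,\gamma}=O(\exp(-cn^{1/3}))$ for some $c>0$.*

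*Proof.* For $s>0$, the bound $\varepsilon_n(K)=O(n^{-s})$ is equivalent to $H(\varepsilon)=O(\varepsilon^{-1/s})$, and it implies the same bound for $H_\Sigma$. Take $\tau=\min(\varepsilon,(\varepsilon/C_H)^{1/\alpha})$. Theorem 3.2 with $P$ large then gives every exponent below $s$. The statements for reversible flows follow from Theorem 3.1, since finite box dimension gives $H_\Sigma(\varepsilon)=O(\log^2(1/\varepsilon))$.

Conversely, consider a $\gamma$-stable model with error $\varepsilon$. States more than $4\varepsilon$ apart have codes more than $2\varepsilon/\gamma$ apart, and $E(K)$ lies in a ball of radius $\gamma$. Comparing volumes gives

$$H(4\varepsilon)\le n\log(1+\gamma^2/\varepsilon).$$

Thus $\delta_{n,\gamma}=O(n^{-s})$ implies $\varepsilon_n(K)=O(n^{-s'})$ for every $s'<s$. ∎

### 3.4. Discretization error estimate

Global stability controls both the discretization of the input and the numerical solution of the latent ODE. The argument is the standard error formula for Lipschitz semigroups [4].

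**Corollary 3.4.** *Consider a $\gamma$-stable model with error $\varepsilon$. Let $\hat u\in\mathcal U$ be any reconstruction of $u\in K$, and let $\hat z$ be a Lipschitz numerical trajectory with $\hat z(0)=E\hat u$. For $t\le1$,*

$$\|S_tu-D\hat z(t)\|\le\varepsilon+\gamma^3\|u-\hat u\|+\gamma^2\int_0^t\|\dot{\hat z}(s)-v(\hat z(s))\|\,ds.$$

*Proof.* For small $h>0$,

$$\|F_{t-s-h}\hat z(s+h)-F_{t-s}\hat z(s)\|\le\gamma\|\hat z(s+h)-F_h\hat z(s)\|.$$

Hence $s\mapsto F_{t-s}\hat z(s)$ is Lipschitz, with speed at most $\gamma\|\dot{\hat z}-v(\hat z)\|$ almost everywhere. Integrate, apply $D$, and use $\|DF_tEu-DF_tE\hat u\|\le\gamma^3\|u-\hat u\|$. ∎

For the models of Theorems 3.1 and 3.2, the constants in this estimate stay bounded as $\varepsilon\to0$.

## 4. Examples

We apply the results to the three equations considered in [8]. The Kolmogorov widths are denoted by $d_n(K)$. The orders of widths and entropy numbers quoted below are classical [5, 15, 17, 18].

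### 4.1. Burgers' equation

Consider $u_t+uu_x=\nu_0u_{xx}$ on the circle, with fixed $\nu_0>0$. Let $K\subset L_2$ consist of the mean-zero functions of total variation at most one. This set is forward invariant, and the energy estimate gives (2.1). It is bounded in $H^{1/4}$, while $u_t$ is bounded in $H^{-2}$, so interpolation gives Hölder continuity in time.

Here $d_n(K)\asymp n^{-1/2}$ and $\varepsilon_n(K)\asymp n^{-1}$. Stable latent ODEs therefore attain every exponent below $1$.

### 4.2. Wave equation

Consider the Dirichlet wave equation on the unit square, with unit speed. In orthonormal modal coordinates on the energy space, the flow is $u_k\mapsto\mathrm e^{-\mathrm i\pi|k|t}u_k$, $k\in\mathbb N^2$. For $s>0$, let

$$K=\Big\{u:\ \sum_k|k|^s|u_k|\le\tfrac12\Big\}.$$

The flow on $K$ is isometric, reversible and Hölder in time. We have $d_n(K)\asymp n^{-s/2}$ and $\varepsilon_n(K)\asymp n^{-(s+1)/2}$. Hence, for an absolute constant $\gamma$,

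$$\delta_{n,\gamma}=O\big((\log n/n)^{(s+1)/2}\big).$$

An irregular latent field, suggested in [8] as one explanation of solver sensitivity, is unavoidable for this class.

**Proposition 4.1.** *Fix $\gamma\ge1$. For small $\varepsilon$, every $\gamma$-stable model of this class with error $\varepsilon$ satisfies $\operatorname{Lip}(v)\ge c(\gamma,s)\,\varepsilon^{-1/s}$, whatever its dimension.*

*Proof.* Choose a single mode $u\in K$ with $\|u\|\ge4\gamma\varepsilon$ and $|k|\asymp\varepsilon^{-1/s}$. At $t=1/|k|$ we have $S_tu=-u$. By (2.2),

$$\|F_tEu-F_tE0-(Eu-E0)\|\ge\|E(-u)-Eu\|-2\varepsilon\ge\frac{2\|u\|-2\varepsilon}\gamma-2\varepsilon\ge\frac{\|u\|}\gamma.$$

By Grönwall's inequality, the left side is at most $(\mathrm e^{t\operatorname{Lip}(v)}-1)\gamma\|u\|$. Thus $\operatorname{Lip}(v)\ge|k|\log(1+\gamma^{-2})$. ∎

The factor $\mathrm e^{\operatorname{Lip}(v)}$ is therefore at least $\exp(c\varepsilon^{-1/s})$, although the actual amplification in Theorem 3.1 is bounded.

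### 4.3. Incompressible Navier–Stokes equation

Consider the unforced equation on the two-dimensional torus, with fixed positive viscosity. For $1<p<2$, let $K\subset L_2$ consist of the mean-zero, divergence-free velocities whose vorticity lies in a fixed closed ball of $L_p$ centered at zero. The vorticity equation gives forward invariance, and Ladyzhenskaya's inequality gives (2.1). Hölder continuity follows by interpolation, since $K$ is bounded in $H^{2-2/p}$ and $u_t$ is bounded in $H^{-3}$.

Here $d_n(K)\asymp n^{-(1-1/p)}$ and $\varepsilon_n(K)\asymp n^{-1/2}$. Stable latent ODEs attain every exponent below $\frac12$, whereas the linear exponent tends to zero as $p\to1$.

## 5. Conclusion

For Lipschitz, time-Hölder semiflows on compact forward-invariant subsets of a Hilbert space, requiring the code to follow a stable autonomous ODE does not lower the optimal convergence exponent. For reversible flows, it costs at most logarithmic factors in dimension. Metric entropy thus serves as the benchmark for latent dynamics, as it does for static autoencoders. The relevant stability constant is that of the latent flow, which can remain bounded even when the Lipschitz constant of the vector field must diverge.

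## 6. Future work

The encoders and decoders constructed here use nets of the solution set and Kirszbraun extensions, and the latent fields are stiff. Bounds on network size, training data and solver cost remain to be established.

It is also open whether the factor $\tau^{-4/P}$ in Theorem 3.2 can be replaced by a power of $\mathcal L$, and whether accuracy-independent constants are possible at these dimensions with a Euclidean latent norm. Finally, an extension to Banach spaces would be needed for inviscid conservation laws, whose natural stability norm is $L_1$.

## Appendix A. Proof of Lemma 2.3(iii) and (iv)

The field $A_0$ is bounded and globally Lipschitz. Below, $C'$ denotes constants that may depend on $J$, $\ell$, $U$ and $\vartheta$, but not on $\Lambda$ or $t_0$.

**Proof of (iv).** Regard $\phi=A_0(z)+f$ as a forcing, bounded by some $U_1$. We first show that, for small $t_0$ and every $\Lambda>0$,

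$$\sup_{t\le t_0}\|\Delta z(t)\|\le20\|\Delta z(0)\|+C'\int_0^{t_0}\|\Delta\phi\|\,ds. \tag{A.1}$$

Monotonicity gives $|\Delta p(t)|\le|\Delta p(0)|+\int_0^t|\Delta\phi_p|\,ds$. The amplitude satisfies

$$\dot g=\phi_g-\Lambda(\rho(g)-\tilde h(t))_+^2\,g/\rho(g),\qquad\tilde h=h(p)+1/L\ge1/L.$$

Interpolate linearly between the two sets of data $(g(0),\tilde h,\phi_g)$. The right side is $C^1$ in $(g,\tilde h)$, so the solution is differentiable in the interpolation parameter. Denote this derivative by $\partial$. It suffices to bound $\partial g$ uniformly in the parameter. Assume $t_0\le1/(4LU_1)$.

If $\rho(g(0))\le3/(4L)$, then $\rho(g)\le1/L$ on $[0,t_0]$. The penalty and its derivative vanish there, so $\partial\dot g=\partial\phi_g$.

Otherwise $\rho=\rho(g)\ge1/(2L)$ on $[0,t_0]$. Write $g=\rho\mathbf n$, and let $d\rho_{\mathbf n}$ be the differential of the norm at $\mathbf n$. Then

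$$\dot\rho=d\rho_{\mathbf n}(\phi_g)-\Lambda(\rho-\tilde h)_+^2,\qquad\dot{\mathbf n}=\big(\phi_g-d\rho_{\mathbf n}(\phi_g)\mathbf n\big)/\rho.$$

Put $\mu=\sup_t|\partial\tilde h|\le8\sup_t|\Delta p|$. After differentiation, the only term containing $\Lambda$ is $-2\Lambda(\rho-\tilde h)_+(\partial\rho-\partial\tilde h)$. It does not increase $|\partial\rho|$ when $|\partial\rho|\ge\mu$. Using also $\dot\rho\le U_1$, $\rho\ge1/(2L)$ and the smoothness of the norm on its unit sphere, we find that

$$Y=\max(\mu,|\partial\rho|)+\rho\|\partial\mathbf n\|_\infty$$

satisfies $\dot Y\le C'(Y+\|\partial\phi_g\|_\infty)$ almost everywhere. Moreover, $\|\partial g\|_\infty\le2Y$ and $Y(0)\le\mu+4\|\partial g(0)\|_\infty$. If $\mathrm e^{C't_0}\le2$, Grönwall's inequality and integration over the interpolation parameter give (A.1).

Finally, $\|\Delta\phi\|\le\operatorname{Lip}(A_0)\|\Delta z\|+\|\Delta f\|$. For $t_0$ so small that $C't_0\operatorname{Lip}(A_0)\le\frac12$ and $2C't_0\le\beta$, (A.1) implies (iv).

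**Proof of (iii).** Put $x=|p|-2$. For $x\ge1$ and $\Lambda\ge2U$, we have $\dot x\le-\Lambda x^2/2$. Thus $\{|p|\le3\}$ is invariant and is reached by time $2/\Lambda$.

Next put $y=\rho(g)-h(p)-1/L$ and suppose that $y\ge0$. Then $\rho(\tilde g)\ge h(p)+1/L$. Translation invariance gives $d\rho_g(\partial_\theta\tilde g)=0$, and $\rho(\mathsf F_N\operatorname{cl}_h\tilde g)\le h$. Hence $A_0$ contributes at most $3UL(h-\rho(\tilde g))\le-3U$ to $\dot\rho$, and the forcing contributes at most $U$.

Since $h$ vanishes wherever the label penalty is active, $|\frac d{dt}h(p)|\le U$. Therefore $\dot y\le-1-\Lambda y^2$. The set $\{y\le0\}$ is invariant and is reached by time $\pi/(2\sqrt\Lambda)$.

These inequalities also exclude blow-up. Having fixed $t_0$, choose $\Lambda\ge2U$ so large that both entrance times are at most $t_0$. ∎
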